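# Short Proofs of Identification and Double Robustness for Nonignorable Nonresponse with an Instrument

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the chance of observing an outcome depends on the outcome itself, an instrumental variable can restore valid inference. Sun et al. (2018) characterized the models that such an instrument identifies, showed that the separable logistic model is one of them, and constructed a doubly robust estimator of the outcome mean. We give short, self-contained proofs of these results, using the fact that the inverse response probability is an affine function of the baseline odds of nonresponse. The separable logistic model is identified because two points determine a line. This argument needs no smoothness and treats discrete and continuous variables together. Double robustness follows from a single pointwise identity, which also covers the weighting and regression estimators.

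*Key words and phrases:* Doubly robust, Identification, Instrumental variable, Missing not at random, Odds ratio.

## 1. Introduction

Respondents and nonrespondents often differ in ways that recorded covariates do not explain. The outcome is then missing not at random, and its mean cannot be recovered without further information. One source of such information is an instrumental variable (IV), which shifts the probability of response but is independent of the outcome given covariates. This approach goes back to Heckman (1979). Tchetgen Tchetgen and Wirth (2017) combined it with restrictions on the form of the selection bias.

Sun et al. (2018) established two principal results in this setting. We keep the numbering of their arXiv version. The first is an identification criterion (Result 3.1), which they verify for the separable logistic model (Example 2). The second, which we take as their main theorem, is the consistency and asymptotic normality of a doubly robust estimator when the selection bias is itself estimated (Proposition 3).

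Their proof of the criterion is one cancellation, written out for sufficiency only. Sun, Miao and Wickramarachchi (2023, Supplement, Lemma 1) state the corresponding equivalence in terms of observed quantities. The work in identification lies in verifying the criterion. For this, Sun et al. (2018) differentiate in the instrument, differentiate again in the outcome, and separate variables twice. A binary instrument needs another calculation, and the remaining discrete cases are left to analogy. Separable models for treatment effects appear in Liu et al. (2020) and Park and Tchetgen Tchetgen (2026), whose proofs we have not compared with ours.

For estimation, Sun et al. (2018) make four moment calculations: one for inverse probability weighting (IPW), one for outcome regression (OR), and two for the doubly robust (DR) estimator. With known selection bias, the underlying estimating function is due to Scharfstein, Rotnitzky and Robins (1999) and Vansteelandt, Rotnitzky and Robins (2007). Miao and Tchetgen Tchetgen (2016, Lemma A1) prove its robustness with a shadow variable, treating the two working models separately. Rotnitzky, Smucler and Robins (2021, Example 3) deduce from a general theory of influence functions that, for a known exponential tilt, its bias is a product of two errors. The product form in our proof is the one found there and is not new.

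In this paper we simplify both arguments. The verification of the criterion becomes one equation of a line, with no derivatives and no cases. The four moment calculations become one identity, which uses neither influence functions, nor a factorization of the joint law, nor the distribution of the outcome among nonrespondents. We claim no simplification of the cancellation behind Result 3.1, which we prove in both directions, or of the routine expansion of estimating equations. The proofs are in the Appendix. Beyond textbook probability, they cite only a uniform law of large numbers.

## 2. Notation and Assumptions

The data are $n$ independent copies of $O=(X,Z,R,RY)$. Here $X$ is a vector of covariates, $Z$ is the instrument, and $R=1$ indicates that the outcome $Y$ is recorded. The instrument satisfies two assumptions.

**(IV.1)** Exclusion restriction: $Y$ and $Z$ are independent given $X$.

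**(IV.2)** Relevance: given $X=x$, the variable $P(R=1\mid x,Z)$ is not almost surely constant, for each $x$.

Let $\pi(x,y,z)=P(R=1\mid x,y,z)>0$ be the extended propensity score. When $\pi<1$, write $\operatorname{logit}\pi=\lambda(x,z)+\eta(x,y,z)$, where the selection bias function $\eta$ vanishes at $y=0$. Putting $a=e^{-\lambda}$ and $b=e^{-\eta}$ gives

$$
\frac1{\pi(x,y,z)}=1+a(x,z)\,b(x,y,z). \tag{2.1}
$$

Thus $1/\pi$ is affine in $a$, the baseline odds of nonresponse. A subscript $0$ marks a true value, $\mathbb P_n$ denotes a sample average, and the target is $\phi_0=E(Y)$.

## 3. Identification

We work within a level of $X$ and drop it from the notation. By (IV.1), a law of $(Z,Y,R)$ is given by a density $q$ of $Z$, a density $p$ of $Y$, and $\pi(z,y)$. A model lets each of these range over its own collection. It is *identifiable* if different laws of $(Z,Y,R)$ give different laws of the observed data.

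As the ratio formulation presupposes, densities are positive with respect to fixed $\sigma$-finite measures. Functions that agree almost everywhere are regarded as equal, and $\not\equiv$ denotes failure of this equality. For discrete variables, or for continuous functions and measures of full support, $\not\equiv$ means inequality at some point.

**Result 3.1.** *Under (IV.1), a model is identifiable if and only if all distinct pairs $(\pi_1,p_1)$ and $(\pi_2,p_2)$ in it satisfy*

$$
\frac{\pi_1(z,y)}{\pi_2(z,y)}\not\equiv\frac{p_2(y)}{p_1(y)}. \tag{3.1}
$$

**Corollary 1.** *Under (IV.1), a model is identifiable if every ratio $\pi_1/\pi_2$ that does not depend on $z$ is constant.*

The first example shows that some restriction on $\pi$ is needed. The second shows that excluding an interaction on the logit scale is enough.

**Example 1.** Let $Y$ and $Z$ be binary, with $p$ unrestricted and
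$$\operatorname{logit}\pi=\beta_0+\beta_1z+\beta_2y+\beta_3zy,\qquad \beta\in\mathbb R^4.$$
This model is not identifiable under (IV.1) and (IV.2).

**Example 2.** Let $Y$ and $Z$ take values in arbitrary measurable spaces, with $p$ and $q$ unrestricted and

$$
\operatorname{logit}\pi(z,y)=s(z)+t(y) \tag{3.2}
$$

for unknown real measurable functions $s$ and $t$. This model is identifiable under (IV.1) and (IV.2).

Example 2 drops the differentiability assumed by Sun et al. (2018). It includes the submodel $\beta_3=0$ of Example 1, as well as vector instruments with both discrete and continuous components.

## 4. Estimation and Inference

We now restore the covariates. Consider parametric working models $b(x,y,z;\zeta)$, $a(x,z;\omega)$, $q(z\mid x;\xi)$ and $f(y\mid R=1,x,z;\theta)$ within an identifiable IV model. The models for $b$ and $q$ are correct throughout. In $\mathcal M_{\rm IPW}$ the model for $a$ is also correct. In $\mathcal M_{\rm OR}$ the model for $f$ is also correct.

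For a function $w(X,Y)$, define

$$
m_w(X,Z)=\frac{E_\theta(bw\mid R=1,X,Z)}{E_\theta(b\mid R=1,X,Z)}, \tag{4.1}
$$

$$
G_w=m_w+R(1+ab)(w-m_w). \tag{4.2}
$$

Sun et al. (2018) write the ratio (4.1) as $E(w\mid R=0,X,Z;\zeta,\theta)$, and (4.2) is their $G^{\rm DR}$.

Let $\hat\xi$ be the maximum likelihood estimator of $\xi$, and $\hat\theta$ the complete-case maximum likelihood estimator of $\theta$. Choose $h(X,Z)$ of the dimension of $\omega$, and $u(X,Y)$ and $v(X,Z)$ of the dimension of $\zeta$. With $(\hat\xi,\hat\theta)$ substituted, let $(\hat\omega,\hat\zeta)$ solve, with probability tending to one,

$$
\mathbb P_n\big[\{R(1+ab)-1\}\,h\big]=0, \tag{4.3}
$$

$$
\mathbb P_n\big[\{v-E_\xi(v\mid X)\}\,G_u\big]=0. \tag{4.4}
$$

The product in (4.4) is componentwise. The mean is estimated by $\hat\phi=\mathbb P_nG_Y$, evaluated at the fitted parameters.

Sun et al. (2018) assume positivity and the usual regularity conditions for likelihood and moment estimators (Newey and McFadden (1994)). We spell these out. Let $\delta=(\xi,\theta,\omega,\zeta)$. Let $U(\delta)$ stack the functions averaged in (4.3) and (4.4), and let $M(\delta)$ stack $U$ with the two likelihood scores.

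**(R.1)** The parameter space is compact. The functions $M$ and $G_Y$ are continuous in $\delta$ and dominated by an integrable function of $O$. The variables $Y$, $u$ and $v$ are integrable, and $\pi_0\ge\sigma>0$.

**(R.2)** The pair $(\hat\xi,\hat\theta)$ converges in probability to $(\xi_0,\theta^*)$, where $\theta^*=\theta_0$ if the model for $f$ is correct. If the model for $a$ is correct, put $\omega^*=\omega_0$. Otherwise, the population version of (4.3) at $\zeta_0$ has a root $\omega^*$. The point $\delta^*=(\xi_0,\theta^*,\omega^*,\zeta_0)$ is interior.

**(R.3)** With $(\xi,\theta)$ fixed at $(\xi_0,\theta^*)$, the function $EU$ has at most one zero.

**(R.4)** Near $\delta^*$, the functions $M$ and $G_Y$ have continuous derivatives dominated by an integrable function. At $\delta^*$ they have finite second moments, and $J=E(\partial M/\partial\delta^T)$ is nonsingular.

These conditions do not say that $\delta^*$ solves the population version of (4.4), or that $EG_Y=\phi_0$ there. Those two facts are the substance of the propositions below. For each estimator, the parameters and equations that it does not use are deleted from $\delta$, $U$ and $M$.

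### 4.1 Inverse probability weighted estimation

Replacing $m_w$ by $0$ gives $G_w=Rw/\pi$. Call the resulting estimator $\hat\phi^{\rm IPW}$.

**Proposition 1.** *In $\mathcal M_{\rm IPW}$, under (R.1)–(R.4), $\hat\phi^{\rm IPW}$ is consistent and $\sqrt n(\hat\phi^{\rm IPW}-\phi_0)\to N(0,V_{\rm IPW})$ in distribution.*

### 4.2 Outcome regression estimation

Replacing $a$ by $0$ gives $G_w=Rw+(1-R)m_w$. Omit (4.3), and call the resulting estimator $\hat\phi^{\rm OR}$.

**Proposition 2.** *In $\mathcal M_{\rm OR}$, under (R.1)–(R.4), $\hat\phi^{\rm OR}$ is consistent and $\sqrt n(\hat\phi^{\rm OR}-\phi_0)\to N(0,V_{\rm OR})$ in distribution.*

### 4.3 Doubly robust estimation

Keeping both $a$ and $m_w$ gives $\hat\phi^{\rm DR}$.

**Proposition 3.** *In $\mathcal M_{\rm IPW}\cup\mathcal M_{\rm OR}$, under (R.1)–(R.4), $\hat\zeta$ and $\hat\phi^{\rm DR}$ are consistent and $\sqrt n(\hat\phi^{\rm DR}-\phi_0)\to N(0,V_{\rm DR})$ in distribution.*

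In all three propositions the asymptotic variance is

$$
V=\operatorname{var}\big(G_Y-DJ^{-1}M\big),\qquad D=E(\partial G_Y/\partial\delta^T), \tag{4.5}
$$

evaluated at $\delta^*$ with the functions belonging to that estimator.

## 5. Conclusion

Both simplifications come from the affine form (2.1). In the separable model, two candidates with the same observed law have baseline odds related by a line, and normalization of the outcome density forces its intercept to be zero. In estimation, the conditional bias of $G_w$ is affine in the working odds $a$. It always vanishes at the true odds, and a correct outcome model makes its slope zero. The supplementary results of Sun et al. (2018) on local efficiency are a separate matter and are not treated here.

## References

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* **47**, 153–161.

Liu, L., Miao, W., Sun, B., Robins, J. and Tchetgen Tchetgen, E. J. (2020). Identification and inference for marginal average treatment effect on the treated with an instrumental variable. *Statistica Sinica* **30**, 1517–1541.

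Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* **103**, 475–482. arXiv:1509.04508.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* **4**, 2111–2245. Elsevier.

Park, C. and Tchetgen Tchetgen, E. J. (2026). Nonparametric inference with an instrumental variable under a separable binary treatment choice model. Preprint, cited from memory.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* **108**, 231–238. Numbering as in arXiv:1904.03725.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. *Journal of the American Statistical Association* **94**, 1096–1120.

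Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. J. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statistica Sinica* **28**, 1965–1983. arXiv:1607.03197.

Sun, B., Miao, W. and Wickramarachchi, D. S. (2023). On doubly robust estimation with nonignorable missing data using instrumental variables. arXiv:2311.08691. *Statistica Sinica*, doi:10.5705/ss.202023.0383.

Tchetgen Tchetgen, E. J. and Wirth, K. E. (2017). A general instrumental variable framework for regression analysis with outcome missing not at random. *Biometrics* **73**, 1123–1131.

Vansteelandt, S., Rotnitzky, A. and Robins, J. (2007). Estimation of regression models for the mean of repeated outcomes under nonignorable nonmonotone nonresponse. *Biometrika* **94**, 841–860.

## Appendix

### Proof of Result 3.1 and Corollary 1

The law of $(Z,Y,R)$ and the triple $(q,p,\pi)$ determine each other. So do the observed law and the pair $(q,p\pi)$: the density of $Z$ is $q$, that of $(Z,Y)$ on $\{R=1\}$ is $qp\pi$, and the remaining mass at each $z$ belongs to $\{R=0\}$. Identifiability is therefore injectivity of the map $(p,\pi)\mapsto p\pi$. Dividing $p_1\pi_1\not\equiv p_2\pi_2$ by $p_1\pi_2$ gives (3.1).

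For the corollary, suppose $\pi_1/\pi_2=p_2/p_1$. This ratio is free of $z$, so it is constant. The constant is $1$ because both densities integrate to $1$, and hence the two pairs coincide. ∎

### Proofs of Examples 1 and 2

**Proof of Example 1.** Given $(\pi_1,p_1)$, take $p_2\ne p_1$ so close to $p_1$ that the four values of $\pi_2=p_1\pi_1/p_2$ lie in $(0,1)$. The saturated model contains $\pi_2$, and $p_2\pi_2=p_1\pi_1$. The observed law is unchanged, so (IV.2) is preserved. ∎

**Proof of Example 2.** By (3.2), $1/\pi_j=1+a_j(z)b_j(y)$ with $a_j,b_j>0$. Suppose that $\pi_1/\pi_2=g$, where $g=p_2/p_1$. Then $1+a_2b_2=g(1+a_1b_1)$, that is,

$$
a_2(z)=\frac{g(y)b_1(y)}{b_2(y)}\,a_1(z)+\frac{g(y)-1}{b_2(y)}. \tag{A.1}
$$

By Fubini's theorem, for almost every $z$ this holds for almost every $y$. By (IV.2), two such values of $z$ have different values of $a_1$.

For almost every $y$, (A.1) therefore describes the line through the same two points $(a_1(z),a_2(z))$. Its intercept $(g-1)/b_2$ is thus a constant $c$. Now $p_2-p_1=c\,b_2p_1$ has the sign of $c$ and integrates to zero, so $c=0$. Hence $g=1$ and the two pairs coincide. Result 3.1 completes the proof. ∎

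### Proofs of Propositions

**The identity.** Evaluate all functions at $\delta^*$, so that $b=b_0$. Let $w$ be $Y$ or a component of $u$. By (2.1) and (4.2),

$$
G_w-w=\Big(\frac R{\pi_0}-1\Big)(w-m_w)+(a-a_0)\,R\,b_0\,(w-m_w). \tag{A.2}
$$

This also holds with $m_w$ or $a$ replaced by $0$. Given $(X,Z)$, the quantities $a$, $a_0$ and $m_w$ are constants and $b_0\le1/(\sigma a_0)$, so both terms are conditionally integrable.

The first term has mean zero given $(X,Y,Z)$. The mean of the second given $(X,Z)$ is

$$
(a-a_0)\;P(R=1\mid X,Z)\;E\{b_0(w-m_w)\mid R=1,X,Z\}.
$$

In $\mathcal M_{\rm IPW}$ the first factor is zero, whatever $m_w$ is. In $\mathcal M_{\rm OR}$ the last factor is zero by the definition (4.1), whatever $a$ is. So in each of the three propositions, using (IV.1),

$$
E(G_w\mid X,Z)=E(w\mid X,Z)=E(w\mid X). \tag{A.3}
$$

Taking $w=Y$ gives $EG_Y=\phi_0$. Since $v-E(v\mid X)$ is a function of $(X,Z)$ with mean zero given $X$, (A.3) also shows that the function in (4.4) has mean zero. The function in (4.3), when used, has mean zero because $E(R/\pi_0\mid X,Y,Z)=1$ if the model for $a$ is correct, and by the definition of $\omega^*$ otherwise. Thus

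$$
EU(\delta^*)=0,\qquad EG_Y(\delta^*)=\phi_0. \tag{A.4}
$$

**The standard expansion.** We use the following uniform law of large numbers (Newey and McFadden (1994, Lemma 2.4)). If $F(O,\delta)$ is continuous in $\delta$ on a compact set and dominated by an integrable function of $O$, then $EF$ is continuous and $\sup_\delta\|\mathbb P_nF-EF\|\to0$ in probability.

By this law and (R.2), the continuous function

$$
\delta\mapsto\|EU(\delta)\|+\|(\xi,\theta)-(\xi_0,\theta^*)\|,
$$

evaluated at $\hat\delta$, tends to zero in probability. By (A.4) and (R.3), its only zero is $\delta^*$. Compactness gives $\hat\delta\to\delta^*$ in probability, and in particular $\hat\zeta\to\zeta_0$.

Since $\delta^*$ is interior, the likelihood equations hold with probability tending to one, and hence so does $\mathbb P_nM(\hat\delta)=0$. The uniform law then gives $EM(\delta^*)=0$. Apply the mean value theorem to each coordinate, and the uniform law to the derivatives near $\delta^*$:

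$$
0=\mathbb P_nM(\delta^*)+\{J+o_p(1)\}(\hat\delta-\delta^*),
$$

$$
\hat\phi=\mathbb P_nG_Y(\delta^*)+\{D+o_p(1)\}(\hat\delta-\delta^*).
$$

As $J$ is nonsingular and $\mathbb P_nM(\delta^*)=O_p(n^{-1/2})$, eliminating $\hat\delta-\delta^*$ yields

$$
\sqrt n(\hat\phi-\phi_0)=\sqrt n\,\mathbb P_n\big\{G_Y(\delta^*)-\phi_0-DJ^{-1}M(\delta^*)\big\}+o_p(1).
$$

The summand has mean zero and the finite variance (4.5). The central limit theorem proves Propositions 1, 2 and 3. ∎
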